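# Resonance and the Algorithmic Stability of SGD with Momentum under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for stochastic gradient descent with momentum (SGDm) under heavy-tailed noise are stated at a fixed friction $\gamma$. We ask when their $O(1/n)$ rate survives as $\gamma\to0$. We consider regularized least squares in dimension $d\ge2$, driven by any subordinated Brownian noise with a finite mean. We determine the Wasserstein stability and the worst-case generalization error of the stationary law up to constants, jointly in $n$ and $\gamma$, in both continuous and discrete time. Both are $O(1/n)$ uniformly in $\gamma$ if and only if the noise has a finite *fourth* moment. For $\alpha$-stable noise they degrade to order $1$ and $n^{-1/2}$, while SGD stays at $O(1/n)$. The cause is resonance between the eigenfrequencies of the Hessian, and for stable noise we identify the Hessians that escape it. In dimension two, the limiting SDE is Lipschitz stable uniformly in $\gamma$ exactly when the square root of the condition number is Diophantine with exponent $2+\alpha$.

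## 1. Introduction

Supervised learning seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$. It has access only to the empirical risk $\widehat F(\theta,X_n)=\frac1n\sum_i f(\theta,x_i)$ of an i.i.d. sample $X_n$. The gap between the two depends on the optimizer and on its noise, which is often heavy-tailed (Gürbüzbalaban et al., 2021). For SGD with such noise, generalization bounds were obtained by Raj et al. (2023a,b) and Dupuis and Şimşekli (2024), among others.

Dang et al. (2025) carried the stability approach over to SGDm. With step-size $\eta$, friction $\gamma$ and a Lévy process $L$, the algorithm is
$$
\begin{aligned}
v_{j+1}&=(1-\eta\gamma)v_j-\eta\nabla\widehat F(\theta_j,X_n)+\zeta\,(L_{(j+1)\eta}-L_{j\eta}),\\
\theta_{j+1}&=\theta_j+\eta v_{j+1}.
\end{aligned}\tag{1}
$$
Its continuous-time limit, which we treat as the case $\eta=0$, is
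$$
d\theta_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla\widehat F(\theta_t,X_n)\,dt+\zeta\,dL_t.\tag{2}
$$
They give an $O(1/n)$ Wasserstein stability bound for (2) at each fixed $\gamma$. From experiments and a comparison of upper bounds on quadratic losses, they conclude that momentum can be harmful under heavy tails. They leave the reason open.

Other stability analyses of momentum compare two trajectories (Chen et al., 2018; Attia and Koren, 2021; Ramezani-Kebrya et al., 2024). The recent bounds of Lei et al. (2026) allow every momentum coefficient, but their step-size condition keeps $\gamma$ bounded below in the parametrization (1). Jin and Tao (2026) study stationary laws under stable noise in the overdamped limit. The scalar Lévy oscillator was solved by Sokolov et al. (2011), and stationary covariances under finite variance were computed by Gitman et al. (2019).

We ask the following question: *for which noises, and at which Hessians, is SGDm stable uniformly in the friction?* Small friction is natural, since the tuning used for acceleration makes $\gamma$ small compared with the frequencies of the stiff directions.

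The answer comes from resonance. A large jump of the noise sets all eigenmodes of the Hessian oscillating in phase, and the parameter then follows a slowly shrinking Lissajous curve. A Gaussian law retains only the covariance of this motion. A heavy-tailed law retains the shape of the curve, and a change of order $\gamma$ in the Hessian can alter that shape completely. We prove the following.

- We give matching upper and lower bounds on stability and on the generalization error, for both (1) and (2) (Theorem 1). The noise enters through a single number.
- The rate $1/n$ holds uniformly in $\gamma$ exactly when the noise has four moments (Corollary 2). We find the sharp rate for every tail index above one (Corollary 3). SGD suffers no such loss (Proposition 4), so the errors themselves are separated, and not only their upper bounds.
- For stable noise, we show that uniform stability at a given Hessian is an arithmetic property of its spectrum (Theorem 6).

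Several of our tools are borrowed. Lemma 8 is a continuous form of Lindeberg's exchange method (Houdré et al., 1998; Chen et al., 2023). The role of resonances in averaging is classical (Arnold et al., 2006), and our counting of small divisors is in the spirit of Rüssmann (1975). Jumps along rational hyperplanes also determine the regularity of Davenport series (Durand and Jaffard, 2013).

## 2. Technical Background and Notations

**Wasserstein distance.** We write $\mu(F)=\int F\,d\mu$. The distance $\mathcal W_1(\mu,\mu')$ is the supremum of $\mu(F)-\mu'(F)$ over 1-Lipschitz $F$. By mollification, we may assume that $F$ has bounded derivatives of every positive order. Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $\|\cdot\|$. If a scalar function is Lipschitz, the matrix function it induces on symmetric matrices is Lipschitz in this norm with the same constant.

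**Algorithmic stability.** We write $X_n\cong\widehat X_n$ if the datasets differ in at most one point. We use the surrogate loss $\ell(\theta,x)=|\theta^\top x|$ from the experiments of Dang et al. (2025), and set
$$
\hat R(\theta,X_n)=\frac1n\sum_i\ell(\theta,x_i),\qquad R(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x).
$$

**Subordinated Brownian motion.** Let $S$ be a subordinator with Laplace exponent
$$
\phi(r)=br+\int_0^\infty(1-e^{-rs})\,\Pi(ds),
$$
and let $B$ be an independent Brownian motion in $\mathbb R^d$. Then $L_t=\sqrt2B_{S_t}$ satisfies $\mathbb Ee^{i\langle u,L_t\rangle}=e^{-t\phi(\|u\|^2)}$. The choice $\phi(r)=r^{\alpha/2}$ gives the rotationally symmetric $\alpha$-stable process. The class also contains Brownian motion and the Student Lévy processes.

**Constants.** Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $d$ and on the data radius $D$ below.

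## 3. Assumptions and Sharp Generalization Bounds

**Assumptions.** We work under three conditions.

**Condition H1.** $L$ is a subordinated Brownian motion with $\phi\not\equiv0$ and $\mathbb E\|L_1\|<\infty$. The last requirement means $\int_1^\infty\sqrt s\,\Pi(ds)<\infty$.

**Condition H2.** We have $d\ge2$, the data space is $\mathcal X=\{\|x\|\le D\}$ with $D\ge1$, and $f(\theta,x)=\frac12(\theta^\top x)^2+\frac12\|\theta\|^2$.

The Hessian $H(X_n)=I+\frac1n\sum_ix_ix_i^\top$ then lies in $\mathcal H=\{I\preceq H\preceq\Lambda I\}$, where $\Lambda=1+D^2$.

**Condition H3.** We have $0<\gamma\le\epsilon_0$ and $0\le\eta\le\epsilon_0$, where $\epsilon_0=\epsilon_0(d,D)$ is a small constant. The noise scale satisfies $\phi(\zeta^2)=16\gamma$.

The last requirement balances noise against friction, as the relation $\zeta^2\propto\gamma$ does for Langevin dynamics. Without it, decreasing $\gamma$ would simply inflate the stationary law. The factor 16 is chosen for convenience.

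Let $\mu_H$ be the stationary law of $\theta$ when the Hessian is $H$, and let $\theta_\infty\sim\mu_{H(X_n)}$ given $X_n$. We study
$$
\mathrm{Stab}_n=\sup_{X_n\cong\widehat X_n}\mathcal W_1\big(\mu_{H(X_n)},\mu_{H(\widehat X_n)}\big),\qquad
\mathrm{Gen}_n=\sup_{\mathcal D}\big|\mathbb E[\hat R(\theta_\infty,X_n)-R(\theta_\infty)]\big|.
$$
Since $\ell$ is $D$-Lipschitz in $\theta$, we have $\mathrm{Gen}_n\le D\,\mathrm{Stab}_n$ (Hardt et al., 2016, Theorem 2.2).

**Generalization bounds.** The noise enters only through
$$
\kappa=\kappa(\gamma)=\frac1\gamma\int_0^\infty\min\{\zeta^4s^2,\ \zeta\sqrt s\}\,\Pi(ds).
$$
This number is zero for Brownian noise. For $\alpha$-stable noise with $1<\alpha<2$, it is a positive constant depending only on $\alpha$.

**Theorem 1.** *Assume Conditions H1–H3. Then $\mathbb E\|\theta_\infty\|\asymp1+\kappa$, and for all $n\ge2$,*
$$
\mathrm{Stab}_n\asymp\frac1n+\frac{\kappa}{1+n\gamma},\qquad
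\mathrm{Gen}_n\asymp\frac1n+\frac{\kappa}{\sqrt n+n\gamma}.
$$
*The constants do not depend on the noise, $\gamma$, $\eta$ or $n$.*

All proofs are in the Appendix. In the next two results the noise is fixed and constants may depend on it. The symbol $\sup_\gamma$ denotes the supremum over $0<\gamma\le\min\{\epsilon_0,\phi(1)/16\}$.

**Corollary 2.** *Under Conditions H1–H3, the following are equivalent:*

1. $\sup_\gamma\mathrm{Stab}_n=O(1/n)$;
2. $\sup_\gamma\mathrm{Gen}_n=O(1/n)$;
3. $\mathbb E\|L_1\|^4<\infty$.

**Corollary 3.** *Suppose in addition that $\Pi(s,\infty)\asymp s^{-p/2}$ for $s\ge1$, so that the noise has tail index $p>1$. Then the exact orders are as follows.*

| tail index | $\kappa$ | $\sup_\gamma\mathrm{Stab}_n$ | $\sup_\gamma\mathrm{Gen}_n$ |
|---|---|---|---|
| $1<p<2$ | $1$ | $1$ | $n^{-1/2}$ |
| $p=2$ | $1/\log(1/\gamma)$ | $1/\log n$ | $n^{-1/2}/\log n$ |
| $2<p<4$ | $\gamma^{p/2-1}$ | $n^{1-p/2}$ | $n^{-p/4}$ |
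| $p=4$ | $\gamma\log(1/\gamma)$ | $n^{-1}\log n$ | $n^{-1}\log n$ |
| $p>4$ | $\gamma$ | $n^{-1}$ | $n^{-1}$ |

Finite variance is therefore not enough. It makes the non-Gaussian part of the law small, of size $\kappa$, but that part varies with the Hessian on the scale $\gamma$. Four moments are exactly what is needed for $\kappa=O(\gamma)$.

## 4. Comparison with SGD

We compare SGDm with SGD that has the same noise and the same relaxation time $1/\gamma$:
$$
\theta_{j+1}=\theta_j-\eta\gamma H\theta_j+\zeta(L_{(j+1)\eta}-L_{j\eta}),
\qquad\text{or}\qquad d\theta_t=-\gamma H\theta_t\,dt+\zeta\,dL_t.\tag{3}
$$

**Proposition 4.** *Under Conditions H1–H3, the stationary law of (3) satisfies $\mathrm{Stab}_n+\mathrm{Gen}_n\le C(1+\kappa)/n$.*

SGD thus has rate $O(1/n)$ in every row of Corollary 3. For stable noise and $n\ge\gamma^{-2}$, the worst-case generalization error of SGDm exceeds that of SGD by a factor of order at least $1/\gamma$. By Theorem 1, SGDm keeps the rate $1/n$ under Brownian noise. The loss therefore requires both momentum and heavy tails.

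**Remark 5.** For stable noise and arbitrary $\zeta$, rescaling Theorem 1 gives $\mathrm{Stab}_n\asymp\zeta\gamma^{-1/\alpha}/(1+n\gamma)$, with constants depending on $\alpha$. The quadratic bound in Section 4 of Dang et al. (2025) stays bounded as $\gamma\to0$, so it cannot hold at small friction. (Our ridge term can be produced in their setting by $d$ extra data points.) Their argument uses the smallest singular value of the drift matrix as a decay rate, whereas the decay rate here is $\gamma/2$. Theorem 1 does confirm their qualitative conclusion. Their synthetic experiments use $\gamma\ge2.5$, which is outside our range.

## 5. Dependence on the Hessian

Theorem 1 concerns the worst dataset. We now fix a Hessian with $I\prec H\prec\Lambda I$, and take $\eta=0$ and $\alpha$-stable noise with $1<\alpha<2$. The stability at $H$, uniformly in the friction, is
$$
\Omega_H(\delta)=\sup_{0<\gamma\le\epsilon_0}\ \sup_{H'\in\mathcal H,\ \|H'-H\|\le\delta}\mathcal W_1(\mu_H,\mu_{H'}).
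$$
Replacing one data point corresponds to $\delta\le2D^2/n$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, and let $\nu=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})$. For $k\in\mathbb Z^d\setminus\{0\}$ put $|k|=\max_i|k_i|$ and
$$
c_k=|k|^{-\alpha}\prod_{i=1}^d\frac1{\max(1,|k_i|)},\qquad d_k=\frac{|k\cdot\nu|}{|k|}.
$$
The proof shows that $c_k$ is the strength of the resonance $k\cdot\nu=0$, while $d_k$ is the distance to it.

**Theorem 6.** *Let $0<\sigma\le1$. As $\delta\to0$, the following statements hold.*

1. *$\Omega_H(\delta)\to0$ if and only if $\nu_1,\dots,\nu_d$ are linearly independent over $\mathbb Q$.*
2. *If $\Omega_H(\delta)=O(\delta^\sigma)$, then there is $C_H<\infty$ such that*
$$
c_k\le C_H\,d_k^{\,\sigma}\quad\text{for all }k\ne0.\tag{4}
$$
*Conversely, (4) implies $\Omega_H(\delta)=O(\delta^\sigma\log^{d+1}(1/\delta))$.*
3. *If $d=2$, then $\Omega_H(\delta)=O(\delta^\sigma)$ if and only if*
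$$
\inf_{p,q\in\mathbb N}\ q^{(2+\alpha)/\sigma}\Big|\sqrt{\lambda_2/\lambda_1}-\frac pq\Big|>0.
$$
4. *$\Omega_H(\delta)=O(\delta)$ for Lebesgue-almost every $H$. For a residual set of $H$, no bound $O(\delta^\sigma)$ with $\sigma>0$ holds.*

**Remark 7.** Part 2 determines the Hölder exponent at every Hessian in every dimension. For $d=2$, condition number $2$ gives Lipschitz stability uniformly in $\gamma$, while condition numbers $1$ and $4$ do not even give continuity. By Roth's theorem, every irrational algebraic frequency ratio gives Lipschitz stability. By the Jarník–Besicovitch theorem, the ratios that do not give it form a set of Hausdorff dimension $2/(2+\alpha)$. Both theorems can be found in Bugeaud (2004).

## 6. Conclusion

At small friction, heavy tails make SGDm sensitive to resonances of the Hessian. We determined the resulting cost in stability and generalization, showed that it disappears exactly at four moments, and described the Hessians that avoid it.

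**Limitations and future work.** Our upper bounds are for quadratic losses and subordinated noise, and we do not track the dimension. The lower bounds are worst-case over data distributions, and they apply to any class of losses that contains ridge regression. Theorem 6 is for continuous time and leaves a logarithmic gap when $d\ge3$. We have not tested whether resonance is visible in neural network training.

---

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A. Proofs of the Results in Section 3

### A.1 Notations

The constants $c,C$ do not depend on $\epsilon_0$, which we decrease finitely many times.

**Impulse response.** In an eigendirection with eigenvalue $\lambda$, the position at time $t$ after a unit kick of the velocity is
$$
g_t(\lambda)=a(\lambda)\,e^{-\bar\gamma t/2}\sin(\omega(\lambda)t).
$$
For $\eta=0$ we have $\bar\gamma=\gamma$, $\omega=\sqrt{\lambda-\gamma^2/4}$ and $a=1/\omega$.

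For $\eta>0$, put $\beta=1-\eta\gamma$. The characteristic polynomial of (1) is $z^2-(1+\beta-\eta^2\lambda)z+\beta$. Hence the formula holds at $t=\eta,2\eta,\dots$, with $\eta\omega\in(0,\pi)$ and
$$
e^{-\eta\bar\gamma}=\beta,\qquad
4\sqrt\beta\,\sin^2\frac{\eta\omega}2=\eta^2\Big(\lambda-\frac{\gamma^2}{(1+\sqrt\beta)^2}\Big),\qquad
a=\frac{\eta}{\sqrt\beta\,\sin\eta\omega}.
$$
In both cases $\gamma\le\bar\gamma\le2\gamma$. As $\epsilon_0\to0$, we have $\omega\to\sqrt\lambda$ and $a\to1/\sqrt\lambda$ in $C^1[1,\Lambda]$.

Let $m(dt)=\gamma\,dt$ on $(0,\infty)$ if $\eta=0$, and $m=\gamma\eta\sum_{j\ge1}\delta_{j\eta}$ otherwise.

**Rescaled noise.** Write
$$
\psi(r)=\frac{\phi(\zeta^2r)}{\gamma}=b_\gamma r+\int(1-e^{-rs})\,\Pi_\gamma(ds).
$$
Then $\psi(1)=16$, and
$$
b_\gamma+\int\min(s,1)\,\Pi_\gamma(ds)\le32,\qquad \kappa=\int\min(s^2,\sqrt s)\,\Pi_\gamma(ds).\tag{5}
$$

**Kernels.** A *kernel* is a matrix function $g_t=\sum_ig_{i,t}\,e_ie_i^\top$, where $(e_i)$ is an orthonormal basis and
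$$
g_{i,t}=a_ie^{-\bar\gamma t/2}\sin(\omega_it),\qquad a_i,\omega_i\in\big[\tfrac1{2\sqrt\Lambda},\,2\sqrt\Lambda\big].
$$
Kernels may have any dimension from $1$ to $d$. Let $\mu_g$ be the law with characteristic function $\exp(-\int\psi(\|g_tu\|^2)\,dm)$. Solving the linear dynamics shows that $\mu_H=\mu_g$ for $g_t=g_t(H)$.

Conditioning on $S$ shows that $\mu_g$ is the law of $\sum_i\sqrt{2Y_i}\,G_ie_i$. Here $G$ is standard Gaussian and independent of $Y$, and
$$
\mathbb Ee^{-\sum_ir_iY_i}=\exp\Big(-\int\psi\Big(\sum_ir_ig_{i,t}^2\Big)dm\Big).
$$
In particular,
$$
\mu_g(|\langle u,\cdot\rangle|)=\frac2{\sqrt\pi}\,\mathbb E\Big(\sum_i\langle u,e_i\rangle^2Y_i\Big)^{1/2}.\tag{6}
$$

We write $Y_\lambda$ for the variable attached to $g_t(\lambda)$, and $M(\lambda)=\mathbb E\sqrt{Y_\lambda}$. For a pair $\lambda,\lambda'\in[1,\Lambda]$ and $w\in[0,1]$, set
$$
J(w)=\mathbb E\sqrt{wY_\lambda+(1-w)Y_{\lambda'}}-wM(\lambda)-(1-w)M(\lambda').
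$$
The function $J$ is concave and vanishes at $0$ and $1$, so it is nonnegative.

### A.2 Proof of Theorem 1

The claim about $\mathbb E\|\theta_\infty\|$ follows from (6) and Lemma 11(iii).

**Step 1: upper bounds.** Neighboring datasets have Hessians within $C/n$ of each other. Thus (11) in Lemma 9 gives the upper bound on $\mathrm{Stab}_n$.

For $\mathrm{Gen}_n$, let $Z=\hat R(\cdot,X_n)-R$ and $\bar H=\mathbb EH(X_n)$. Since $\mathbb E\mu_{\bar H}(Z)=0$,
$$
|\mathbb E\mu_{H(X_n)}(Z)|\le\big(\mathbb E\,\mathrm{Lip}(Z)^2\big)^{1/2}\big(\mathbb E\,\mathcal W_1(\mu_{H(X_n)},\mu_{\bar H})^2\big)^{1/2}.
$$
Let $\mathcal D_n$ be the empirical measure. Integrating along segments gives
$$
\mathrm{Lip}(Z)\le\sup_\theta\Big\|\int \mathrm{sgn}(\theta^\top x)\,x\,(\mathcal D_n-\mathcal D)(dx)\Big\|.
$$
For a uniformly bounded VC-subgraph class, the supremum of $|(\mathcal D_n-\mathcal D)(\cdot)|$ has second moment at most $C/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The functions $x\mapsto x_j\mathbf 1\{\theta^\top x>0\}$ form such a class, so the first factor is at most $C/\sqrt n$.

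We also have $\mathbb E\|H(X_n)-\bar H\|^2\le C/n$. By (11), the second factor is at most $Cn^{-1/2}+C\kappa\min\{1,1/(\gamma\sqrt n)\}$. The product has the claimed order.

**Step 2: the bound $\mathrm{Gen}_n\ge c(1+\kappa)/n$.** Let $\mathcal D$ put mass $q$ on $z_1$ and $1-q$ on $z_0$, and let $\hat q$ be the empirical frequency of $z_1$. Define
$$
H_q=I+qz_1z_1^\top+(1-q)z_0z_0^\top,\qquad
U(q)=\tfrac{\sqrt\pi}2\,\mu_{H_q}\big(\ell(\cdot,z_1)-\ell(\cdot,z_0)\big),
$$
and $\mathcal B(q)=\mathbb E\,U(\hat q)$. Differentiating the binomial weights gives
$$
\mathbb E[\hat R(\theta_\infty,X_n)-R(\theta_\infty)]
=\frac2{\sqrt\pi}\,\mathbb E[(\hat q-q)U(\hat q)]
=\frac2{\sqrt\pi}\,\frac{q(1-q)}n\,\mathcal B'(q).\tag{7}
$$

Take $z_1=e_1$ and $z_0=0$, so that $U(q)=M(1+q)$. By (13),
$$
|\mathcal B(q)-M(1)|+|\mathcal B(1-q)-M(2)|\le C(1+\kappa)(q+\epsilon_0).
$$
Lemma 11(iii) then gives $\mathcal B(q_0)-\mathcal B(1-q_0)\ge c(1+\kappa)$ for a small constant $q_0$. The mean value theorem and (7) prove the bound. Since $\mathrm{Gen}_n\le D\,\mathrm{Stab}_n$, it holds for $\mathrm{Stab}_n$ too.

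**Step 3: the lower bound on stability.** Let $H^0=I$, $H^1=H^0+\gamma e_1e_1^\top$ and $H^2=H^1+\gamma e_2e_2^\top$. Let $F(\theta)=|\theta_1+\theta_2|/\sqrt2$. By (6) and Lemma 11(i), applied to the pair $(1+\gamma,1)$,
$$
\mu_{H^1}(F)-\tfrac12\mu_{H^0}(F)-\tfrac12\mu_{H^2}(F)=\tfrac2{\sqrt\pi}J(\tfrac12)\ge c\kappa.
$$
Put $N=\lceil n\gamma\rceil$, so that $2N\le n$. Start from the dataset consisting of $n$ zeros. Replace $N$ of them by $\sqrt{n\gamma/N}\,e_1$, and then $N$ more by $\sqrt{n\gamma/N}\,e_2$. This path of neighboring datasets passes through $H^0$, $H^1$ and $H^2$. Hence $N\,\mathrm{Stab}_n\ge c\kappa$, and $N\le1+n\gamma$.

**Step 4: the lower bound on generalization.** Let $\rho=K(\gamma+n^{-1/2})$. We will choose a large constant $K$ and then a small constant $\rho_0$. We must show that $\mathrm{Gen}_n\ge c\kappa/(n\rho)$. Step 2 gives this if $\rho>\rho_0\min(1,\kappa)$, so assume $\rho\le\rho_0\min(1,\kappa)$. Then $(1+\kappa)\rho\le2\rho_0\kappa$.

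Take $z_1=e_1$ and $z_0=\rho e_1+\frac12e_2$. In the $(e_1,e_2)$-plane, the entries of $H_q$ satisfy
$$
H_{11}-H_{22}=(\tfrac54-\rho^2)(q-q_*),\qquad H_{12}=\frac{(1-q)\rho}2,\qquad q_*=\frac{1-4\rho^2}{5-4\rho^2}.
$$
Let $\lambda_\pm$ be the eigenvalues of this block, and let $w$ be the squared first coordinate of its top unit eigenvector. Then
$$
\lambda_+-\lambda_-=\sqrt{(H_{11}-H_{22})^2+4H_{12}^2},\qquad w=\frac12+\frac{H_{11}-H_{22}}{2(\lambda_+-\lambda_-)}.
$$
Both eigenvalues lie within $C(|q-q_*|+\rho)$ of $\lambda_*$, the value of $H_{11}$ at $q_*$. Let $J_q$ be the function $J$ for the pair $(\lambda_+,\lambda_-)$, and put
$$
\mathcal E(q)=(1+\kappa)(|q-q_*|+\rho)+\kappa\epsilon_0 .
$$
Replacing $z_0$ by $e_2/2$ in the loss changes $U$ by at most $C\rho(1+\kappa)$. So (6) and (13) give, for all $q\in[0,1]$,
$$
U(q)=\tfrac12M(\lambda_*)+J_q(w)-\tfrac12J_q(1-w)+O(\mathcal E(q)).\tag{8}
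$$
By Lemma 11(ii), $0\le J_q\le C\kappa+C\mathcal E(q)$.

Suppose first that $|q-q_*|\le\rho/20$. Then $|w-\frac12|\le\frac1{20}$ and $\lambda_+-\lambda_-\ge(1-q)\rho\ge\gamma$. Concavity gives $J_q(w)\ge0.9\,J_q(\frac12)$ and
$$
J_q(1-w)\le2J_q(\tfrac12)-J_q(w)\le1.1\,J_q(\tfrac12).
$$
Lemma 11(i) now yields $J_q(w)-\frac12J_q(1-w)\ge c\kappa$.

Suppose next that $q-q_*\ge K\rho$. Then $1-w\le H_{12}^2/(H_{11}-H_{22})^2\le K^{-2}$. Lemma 11(ii) yields $J_q(w)\le C\kappa/K+C\mathcal E(q)$.

The variance of $\hat q$ is at most $\rho^2/(4K^2)$. Averaging (8) and using Chebyshev's inequality, we obtain
$$
\begin{aligned}
\mathcal B(q_*)&\ge\tfrac12M(\lambda_*)+c\kappa-C\kappa\,(K^{-2}+\rho_0+\epsilon_0),\\
\mathcal B(q_*+2K\rho)&\le\tfrac12M(\lambda_*)+C\kappa\,(K^{-1}+K\rho_0+\epsilon_0),
\end{aligned}
$$
with $c,C$ independent of $K$ and $\rho_0$. Choose $K$ large, and then $\rho_0$ and $\epsilon_0$ small. Then $\mathcal B$ drops by at least $c\kappa/2$ on $[q_*,q_*+2K\rho]\subset[\frac16,\frac14]$. The mean value theorem and (7) finish the proof. ∎

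### A.3 Technical Lemmas

**Lemma 8.** *Let $g,g'$ be kernels, and let $F$ be 1-Lipschitz with bounded derivatives of every positive order. There is a function $h$ with $\|\nabla^jh\|_\infty\le C$ for $1\le j\le4$ such that*
$$
\mu_g(F)-\mu_{g'}(F)=\int[\Phi(g_t)-\Phi(g'_t)]\,dm,\tag{9}
$$
*where, for symmetric matrices $A$,*
$$
\Phi(A)=b_\gamma\,\mathrm{tr}(A^2\nabla^2h(0))+\int\big[\mathbb Eh(\sqrt{2s}AG)-h(0)\big]\Pi_\gamma(ds).
$$
*Moreover, $\Phi(A)=b_*\mathrm{tr}(A^2\nabla^2h(0))+\Xi(A)$, where $0\le b_*\le32$, $\Xi(0)=0$, and $\Xi$ is $C\kappa$-Lipschitz on $\{\|A\|\le2\sqrt{d\Lambda}\}$.*

*Proof.* Let $V,V'$ be independent Lévy processes with $V_1\sim\mu_g$ and $V'_1\sim\mu_{g'}$. They have finite first moments by Condition H1. The generator of $V$ is
$$
\mathcal AF(y)=\int\Big\{b_\gamma\,\mathrm{tr}(g_t^2\nabla^2F(y))+\int\big[\mathbb EF(y+\sqrt{2s}g_tG)-F(y)\big]\Pi_\gamma(ds)\Big\}dm,
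$$
and $\mathcal A'$ is defined in the same way. Dynkin's formula gives
$$
\frac d{d\tau}\mathbb EF(V_\tau+V'_{1-\tau})=\mathbb E(\mathcal A-\mathcal A')F(V_\tau+V'_{1-\tau}).
$$
Integrating in $\tau$ yields (9) with $h(y)=\int_0^1\mathbb EF(y+V_\tau+V'_{1-\tau})\,d\tau$.

For each $\tau$, the variable $V_\tau+V'_{1-\tau}$ has $V_{1/2}$ or $V'_{1/2}$ as an independent summand. To bound the derivatives of $h$, it therefore suffices to bound the first three derivatives of the density of $V_{1/2}$ in $L^1$. This variable is a Gaussian mixture with variances $2\tilde Y_i$, where
$$
\mathbb Ee^{-r\tilde Y_i}=\exp\Big(-\frac12\int\psi(rg_{i,t}^2)\,dm\Big).
$$
So it is enough to show that $\mathbb E\tilde Y_i^{-3/2}\le C$.

For $r\ge4/a_i^2$, let $T=\bar\gamma^{-1}\log(ra_i^2/4)$. On the set $\{t\le T:\sin^2\omega_it\ge\frac14\}$ we have $rg_{i,t}^2\ge1$, hence $\psi(rg_{i,t}^2)\ge16$. The set covers two thirds of each period, so for small $\epsilon_0$ its $m$-measure is at least $\gamma T/2-C$. Therefore $\mathbb Ee^{-r\tilde Y_i}\le Cr^{-2}$. Integrating against $r^{1/2}dr$ gives the required negative moment.

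Finally, set $b_*=b_\gamma+\int_{s\le1}s\,\Pi_\gamma(ds)$, and let $\tilde h$ be $h$ minus its cubic Taylor polynomial at $0$. Odd Gaussian moments vanish, so
$$
\Xi(A)=\int_{s\le1}\mathbb E\tilde h(\sqrt{2s}AG)\,\Pi_\gamma(ds)+\int_{s>1}\big[\mathbb Eh(\sqrt{2s}AG)-h(0)\big]\Pi_\gamma(ds).
$$
We have $\|\nabla\tilde h(y)\|\le C\|y\|^3$ and $\|\nabla h\|\le C$. The two integrands are therefore Lipschitz in $A$ with constants $Cs^2$ and $C\sqrt s$. Now use (5). ∎

**Lemma 9.** *For kernels $g,g'$,*
$$
\mathcal W_1(\mu_g,\mu_{g'})\le C\Big\|\int(g_t^2-g_t'^2)\,dm\Big\|+C\kappa\int\|g_t-g'_t\|\,dm.\tag{10}
$$
*If the kernels come from $H,H'\in\mathcal H$ and $\delta=\|H-H'\|$, then the first term is at most $C\delta$, and*
$$
\mathcal W_1(\mu_H,\mu_{H'})\le C\delta+C\kappa\min(1,\delta/\gamma).\tag{11}
$$

*Proof.* Inequality (10) is immediate from Lemma 8. For a scalar kernel,
$$
\int g_t^2\,dm=\frac{a^2\gamma}2\big(\mathcal I(0)-\mathrm{Re}\,\mathcal I(\omega)\big),\qquad \mathcal I(\omega)=\frac{\eta}{e^{\eta(\bar\gamma-2i\omega)}-1},\tag{12}
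$$
where $\mathcal I(\omega)=1/(\bar\gamma-2i\omega)$ if $\eta=0$. Here $\gamma\mathcal I(0)\le1$, and $\mathcal I,\mathcal I'$ are bounded on the allowed range of $\omega$. Hence $\lambda\mapsto\int g_t(\lambda)^2dm$ is $C$-Lipschitz, which bounds the first term. For the second term, integrate
$$
\|g_t(H)-g_t(H')\|\le Ce^{-\gamma t/2}\min\{1,(1+t)\delta\}.\qquad∎
$$

The next lemma shows that a single frequency does not resonate.

**Lemma 10.** *Let $\mathcal N(\omega)=\mathbb E\sqrt Y$ for the scalar kernel with amplitude $1$ and frequency $\omega$. Then*
$$
\mathcal N(\omega)\le C(1+\kappa),\qquad|\mathcal N(\omega)-\mathcal N(\omega')|\le C\gamma|\omega-\omega'|+C\kappa(\gamma+\eta).
$$
*Since $M(\lambda)=a(\lambda)\mathcal N(\omega(\lambda))$, it follows that*
$$
|M(\lambda)-M(\lambda')|\le C(1+\kappa)|\lambda-\lambda'|+C\kappa\epsilon_0.\tag{13}
$$

*Proof.* For the first bound, apply (6) and (10) to the amplitudes $1$ and $2$ at the same frequency.

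For the second bound, use Lemma 8. By (12), the quadratic part of $\Phi$ contributes at most $C\gamma|\omega-\omega'|$.

The function $t\mapsto\Xi(e^{-\bar\gamma t/2}\sin\omega t)$ has total variation at most $C\kappa/\gamma$. Replacing $m$ by $\gamma\,dt$ therefore changes its integral by at most $C\kappa\eta$. Next, let $\bar\Xi(y)$ be the average of $\Xi(y\sin x)$ over a period. Freezing the factor $e^{-\bar\gamma t/2}$ on each period gives
$$
\gamma\int_0^\infty\Xi(e^{-\bar\gamma t/2}\sin\omega t)\,dt=\gamma\int_0^\infty\bar\Xi(e^{-\bar\gamma t/2})\,dt+O(\kappa\gamma).
$$
The main term is the same for $\omega$ and $\omega'$, so it cancels in (9). ∎

For two frequencies, a detuning of size $\gamma$ is enough to change the law by an amount of order $\kappa$.

**Lemma 11.** *Let $\lambda,\lambda'\in[1,\Lambda]$.*

*(i) If $|\lambda-\lambda'|\ge\gamma$, then $J(\frac12)\ge c\kappa$.*

*(ii) For all $w\in[0,1]$, $J(w)\le C\kappa\sqrt{1-w}+C(1+\kappa)|\lambda-\lambda'|+C\kappa\epsilon_0$.*

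*(iii) $M(\lambda)\asymp1+\kappa$ and $M(1)-M(2)\ge c(1+\kappa)$.*

*Proof.* (i) Put $x_t=g_t(\lambda)^2$ and $y_t=g_t(\lambda')^2$. We first show that
$$
\int(x_t-y_t)^2\,dm\ge c.\tag{14}
$$
Write $a,\omega$ and $a',\omega'$ for the two amplitudes and frequencies. Then
$$
x_t-y_t=\tfrac12e^{-\bar\gamma t}\big(a^2-a'^2-a^2\cos2\omega t+a'^2\cos2\omega't\big).
$$
The measure $e^{-2\bar\gamma t}m(dt)$ has mass at least $c$. After normalization it is an exponential or geometric law. Its characteristic function at $z$ has modulus at most $(1+cz^2/\gamma^2)^{-1/2}$ for $|z|\le8\sqrt\Lambda$.

Since $|\omega-\omega'|\ge c\gamma$, the Gram matrix of $(1,\cos2\omega t,\cos2\omega't)$ under this law is
$$
\begin{pmatrix}1&0&0\\0&1/2&\varrho/2\\0&\varrho/2&1/2\end{pmatrix}+O(\gamma),\qquad|\varrho|\le1-c.
$$
Its smallest eigenvalue is bounded below, which proves (14).

Let $\Psi_1,\Psi_2,\Psi$ be the Laplace exponents of $Y_\lambda$, $Y_{\lambda'}$ and their average. Then
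$$
\Delta(r):=\Psi(r)-\frac{\Psi_1(r)+\Psi_2(r)}2=\frac12\iint\big(e^{-rsx_t/2}-e^{-rsy_t/2}\big)^2\,\Pi_\gamma(ds)\,dm.
$$
By (14), $\Delta(r)\ge c\int_{s\le1/r}(rs)^2\,\Pi_\gamma(ds)$. By convexity,
$$
\tfrac12(e^{-\Psi_1}+e^{-\Psi_2})-e^{-\Psi}\ge e^{-\Psi}\Delta .
$$
The identity $\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ry})r^{-3/2}dr$ now gives, for every $r_0\in(0,1]$,
$$
J(\tfrac12)\ge c\int_0^{r_0}e^{-\Psi(r)}\Delta(r)\,r^{-3/2}dr\ge c\,e^{-\Psi(r_0)}\int s^2\min(r_0,1/s)^{3/2}\,\Pi_\gamma(ds).\tag{15}
$$

Let $\mathcal T(r)=\int_{s\ge1/r}\sqrt s\,\Pi_\gamma(ds)$. From $1-e^{-y}\le\min(y,\sqrt y)$ and (5), there is a constant $C_1$ with $\Psi(r)\le C_1(1+\sqrt r\,\mathcal T(r))$ for $r\le1$.

If $\Psi(1)\le2C_1$, then (15) with $r_0=1$ proves (i). Otherwise choose $r_0<1$ with $\Psi(r_0)=2C_1$. Then $\mathcal T(r_0)\ge r_0^{-1/2}$, and (5) gives
$$
\kappa\le\mathcal T(r_0)+32r_0^{-1/2}\le33\,\mathcal T(r_0).
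$$
The last integral in (15) is at least $\mathcal T(r_0)$, so (i) holds in this case too.

(ii) Let $H=\mathrm{diag}(\lambda,\lambda')$, and let $O$ be the rotation taking $e_1$ to $(\sqrt w,\sqrt{1-w})$. Then $\|O-I\|\le C\sqrt{1-w}$ and $\|H-O^\top HO\|\le C|\lambda-\lambda'|$. The kernel of $O^\top HO$ is $O^\top g_t(H)O$. So (6) and Lemma 9 give
$$
\Big|\mathbb E\sqrt{wY_\lambda+(1-w)Y_{\lambda'}}-M(\lambda)\Big|\le C|\lambda-\lambda'|+C\kappa\sqrt{1-w}.
$$
Combine this with (13).

(iii) The negative moment in the proof of Lemma 8 gives $M\ge c$. Part (i) for the pair $(1,2)$ gives $c\kappa\le J(\frac12)\le M(1)+M(2)$. By Lemma 10, $\mathcal N$ varies by at most $C\epsilon_0(1+\kappa)$. Hence $\mathcal N\asymp1+\kappa$ on its whole range. Both claims follow, since $a(1)-a(2)\ge\frac14$. ∎

### A.4 Proofs of Corollaries 2 and 3

Let $\mathcal K(r)=\int\min(r^2s^2,\sqrt{rs})\,\Pi(ds)$. With $r=\zeta^2\in(0,1]$, we have $\gamma=\phi(r)/16$ and $\kappa=16\,\mathcal K(r)/\phi(r)$.

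*Corollary 2.* By Theorem 1, statements 1 and 2 are each equivalent to $\kappa=O(\gamma)$. For the necessity, let $n\to\infty$ at fixed $\gamma$. In turn, $\kappa=O(\gamma)$ means that $\mathcal K(r)\le C\phi(r)^2$ on $(0,1]$. Statement 3 is equivalent to $\int s^2\Pi(ds)<\infty$.

If this integral is finite, then $\mathcal K(r)\le Cr^2$, while $\phi(r)\ge r\phi(1)$ by concavity. So $\mathcal K\le C\phi^2$.

Conversely, assume $\mathcal K\le C\phi^2$. If $\phi(r)/r$ is bounded, Fatou's lemma applied to $\mathcal K(r)/r^2$ gives $\int s^2\Pi(ds)<\infty$. Otherwise $r/\phi(r)\to0$ as $r\to0$, and
$$
\Big(\frac r{\phi(r)}\Big)'=\frac{\int(1-e^{-rs}-rse^{-rs})\,\Pi(ds)}{\phi(r)^2}\le\frac{\mathcal K(r)}{\phi(r)^2}\le C.
$$
Then $r/\phi(r)\le Cr$, so $\phi\ge1/C$ on $(0,1]$. This contradicts $\phi(0+)=0$. ∎

*Corollary 3.* Integration by parts gives two sets of estimates:

- $\mathcal K(r)\asymp r^{p/2}$, $r^2\log(2/r)$ and $r^2$ for $p<4$, $p=4$ and $p>4$, respectively.
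- $\phi(r)\asymp r^{p/2}$, $r\log(2/r)$ and $r$ for $p<2$, $p=2$ and $p>2$, respectively.

This gives the column for $\kappa$. In each row, $\kappa$ is nondecreasing and $\kappa/\gamma$ is nonincreasing in $\gamma$, up to constants. The suprema of the expressions in Theorem 1 are therefore attained, up to constants, at $\gamma\asymp n^{-1}$ and $\gamma\asymp n^{-1/2}$. ∎

## B. Proof of Proposition 4

The impulse response of (3) is $e^{-\gamma tH}$ if $\eta=0$, and $(I-\eta\gamma H)^{t/\eta-1}$ otherwise. The difference $A_t$ of the responses for $H$ and $H'$ satisfies $\|A_t\|\le C\|H-H'\|\,\gamma te^{-\gamma t}$.

Drive both systems with the same noise. Given $S$, the difference of the stationary outputs is a centered Gaussian vector. Its expected squared norm is $2\zeta^2\int\|A_t\|^2dS_t$, where the integral is a sum if $\eta>0$.

Separate the jumps of $\zeta^2S$ larger than $1$ from the rest. Use subadditivity of the square root on the former and Jensen's inequality on the latter. By (5), the expected norm of the difference is at most
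$$
C\Big(\int\|A_t\|^2dm\Big)^{1/2}+C\kappa\int\|A_t\|\,dm\le C(1+\kappa)\|H-H'\|.
$$
For neighboring datasets this is at most $C(1+\kappa)/n$. ∎

## C. Proofs of the Results in Section 5

### C.1 Notations

In this appendix, constants may also depend on $\alpha$, $H$, $\sigma$ and $C_H$. We have $b_\gamma=0$ and $\Pi_\gamma(ds)=c_\alpha s^{-1-\alpha/2}ds$. We call $\nu$ *non-resonant* if $d_k>0$ for all $k\neq0$.

A *box* is a set $\{k\neq0:K_i\le\max(1,|k_i|)<2K_i\text{ for all }i\}$, where each $K_i\in\{1,2,4,\dots\}$. Its size is $K=\max_iK_i$ and its volume is $V=\prod_iK_i$. A box contains at most $4^dV$ points, and $c_k\asymp K^{-\alpha}/V$ on it. There are at most $C\log^{d-1}(2K)$ boxes of size $K$. Since $\alpha>1$, it follows that $\sum_k|k|c_k<\infty$.

We set $T(y)=\sum_{d_k\le y}c_k$.

### C.2 Proof of Theorem 6

*Part 1.* If some $d_k=0$, Lemma 14 gives $\Omega_H(\delta)\ge c\,c_k$ for all $\delta>0$. Otherwise, (17) and dominated convergence give $\Omega_H(\delta)\to0$.

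*Part 2.* Suppose that $\Omega_H(\delta)=O(\delta^\sigma)$. Lemma 14 gives (4) for all $k$ with $d_k$ small. For the other $k$ it is trivial, since $c_k\le1$.

Conversely, assume (4). We claim that each box contributes at most $Cy^\sigma$ to $T(y)$. Suppose that $N$ points of the box have $d_k\le y$. If $N\le4^d$, the claim follows directly from (4).

Otherwise, choose powers of two $1\le K_i'\le K_i$ with $N/2\le\prod_i(4K_i/K_i')<N$. Cut $\prod_i[-2K_i,2K_i)$ into cells with sides $K'_i$. Two of the $N$ points lie in the same cell. Their difference $l\ne0$ satisfies
$$
|l|\le K,\qquad\prod_i\max(1,|l_i|)\le CV/N,\qquad d_l\le4Ky/|l|.
$$
Applying (4) to $l$ gives $|l|^{-\alpha}N/V\le C(Ky/|l|)^\sigma$. Hence
$$
NK^{-\alpha}/V\le Cy^\sigma(|l|/K)^{\alpha-\sigma}\le Cy^\sigma,
$$
which proves the claim.

Each box also contributes at most $CK^{-\alpha}$. Using this bound when $K>1/y$, we obtain $T(y)\le Cy^\sigma\log^d(2/y)$ for $y\le1$. Since $T$ is bounded, (17) proves part 2.

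*Part 3.* Let $\xi=\nu_2/\nu_1$. If $d_k$ is small, then $k=\pm(p,-q)$ with positive integers $p\asymp q$. In that case $c_k\asymp q^{-2-\alpha}$ and $d_k\asymp|\xi-p/q|$. So the stated condition is equivalent to (4), and only its sufficiency remains to be proved.

Let $y$ be small. The multiples of a primitive vector $(p,-q)$ contribute at most a constant times what that vector contributes. So we may count reduced fractions only. At most $1+CyK^2$ reduced fractions with $q\in[K,2K)$ lie within $Cy$ of $\xi$. By (4), there are none unless $K^{-2-\alpha}\le Cy^\sigma$. Summing over dyadic $K$,
$$
T(y)\le C\sum_{K^{-2-\alpha}\le Cy^\sigma}\big(K^{-2-\alpha}+yK^{-\alpha}\big)\le Cy^\sigma.
$$
For $\sigma<1$, (17) finishes the proof.

For $\sigma=1$, let $T_1(y)=\sum_{|k\cdot\nu|\le y}|k|c_k$. We may again count reduced fractions only. Those with $q\in[K,2K)$ now lie within $Cy/K$ of $\xi$, so there are at most $1+CyK$ of them. Each has weight $O(K^{-1-\alpha})$, and by (4) there are none unless $K^{-1-\alpha}\le Cy$. Thus $T_1(y)\le Cy$ for small $y$. Since $T_1$ is bounded, this holds for all $y$.

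The last sum in (16) is therefore at most
$$
3\gamma^2\int_0^\infty\frac{T_1(y)}{(\gamma+y)^4}\,dy\le C.
$$
Together with $T(y)\le Cy$, this gives $\Omega_H(\delta)\le C\delta$.

*Part 4.* The set of $\nu\in[1,\sqrt\Lambda]^d$ with $d_k\le y$ has measure at most $Cy$. By the Borel–Cantelli lemma, almost every $\nu$ is non-resonant and satisfies $d_k\ge|k|^{-d-1}$ for all but finitely many $k$. Moreover,
$$
\int\sum_kc_k\min(d_k^{-1},|k|^{d+1})\,d\nu\le C\sum_kc_k\log(2|k|)<\infty.
$$
Hence $\sum_kc_k/d_k<\infty$ for almost every $\nu$, and (17) gives $\Omega_H(\delta)=O(\delta)$. The eigenvalue map sends Lebesgue measure to an absolutely continuous measure, so this holds for almost every $H$.

For each integer $N\ge1$, the set $\{H:c_k\le Nd_k^{1/N}\text{ for all }k\}$ is relatively closed. It has empty interior, because resonant matrices are dense. By part 2, every $H$ with a Hölder bound lies in one of these sets. ∎

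### C.3 Technical Lemmas

**Lemma 12.** *Let $\Phi$ be as in Lemma 8, and let $a_1,\dots,a_d$ be allowed amplitudes. In any orthonormal basis,*
$$
\Phi\big(\mathrm{diag}(a_i\sin x_i)\big)=\sum_{k\in\mathbb Z^d}\hat\Phi_k\cos(2k\cdot x),\qquad|\hat\Phi_k|\le Cc_k\quad(k\ne0).
$$

*Proof.* The left-hand side is continuous, even and $\pi$-periodic in each $x_i$. Since $\sum_kc_k<\infty$, it suffices to bound its Fourier coefficients.

Let $Q(v)=(2\pi)^{-1/2}|v|^{-1}e^{-1/(2v^2)}$. The density of $G_1\sin x$ at $y\ne0$ is $q_y(x)=|y|^{-1}Q(\sin x/|y|)$. Define
$$
\varrho_j(y)=\frac1\pi\int_0^\pi q_y(x)\cos(2jx)\,dx.
$$
Then $\varrho_0$ is a probability density. For $j\ne0$, the function $\varrho_j$ is even and has integral zero. For $k\ne0$, Fubini's theorem gives
$$
\hat\Phi_k=\int\Pi_\gamma(ds)\int_{\mathbb R^d}h\big(\sqrt{2s}\,(a_iy_i)_i\big)\prod_i\varrho_{k_i}(y_i)\,dy.
$$

We now estimate $\varrho_j$ for $j\ne0$. The function $Q$ is smooth, vanishes to infinite order at $0$, and satisfies $|Q^{(l)}(v)|\le C(1+|v|)^{-1-l}$ for $l\le4$. Hence
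$$
|\partial_x^lq_y|\le C(|y|+|\sin x|)^{-1-l}\quad(|y|\le1,\ l\le4),\qquad|\partial_x^4q_y|\le C|y|^{-4}\quad(|y|\ge1).
$$
Four integrations by parts give $|\varrho_j(y)|\le C|jy|^{-4}$.

When $|jy|\le1$, we instead split the integral at distance $1/|j|$ from $\{0,\pi\}$. The part near the endpoints is at most $C\log(2/|jy|)$. The remaining part is at most $C$ after one integration by parts. These estimates give
$$
\int|\varrho_j(y)|\,dy\le C|j|^{-1},\qquad\int|y|^\alpha|\varrho_j(y)|\,dy\le C|j|^{-1-\alpha}.
$$

Choose $i$ with $|k_i|=|k|$. Since $\varrho_{k_i}$ is even with integral zero, we may replace $h$ by half of its centered second difference in the $i$-th coordinate. That difference is at most $C\min(sy_i^2,\sqrt s|y_i|)$, whose $\Pi_\gamma$-integral is $C|y_i|^\alpha$. The two moment bounds now give $|\hat\Phi_k|\le Cc_k$. ∎

**Lemma 13.** *Let $\nu$ be non-resonant. There is $C_2$ such that, for small $\delta$, all $\gamma\le\epsilon_0$ and all $\|H'-H\|\le\delta$,*
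$$
\mathcal W_1(\mu_H,\mu_{H'})\le C\delta+CT(C_2\delta)+C\delta\sum_{d_k>C_2\delta}\frac{|k|c_k\,\gamma^2}{(\gamma+|k\cdot\nu|)^3}.\tag{16}
$$
*In particular,*
$$
\Omega_H(\delta)\le C\delta+C\sum_{k\neq0}c_k\min(1,\delta/d_k)=C\delta+C\delta\int_\delta^\infty\frac{T(y)}{y^2}\,dy.\tag{17}
$$

*Proof.* Non-resonance implies that the eigenvalues of $H$ are simple. So the eigenvectors, amplitudes and frequencies of $H'$ can be chosen within $C\delta$ of those of $H$. Giving the kernel of $H'$ the eigenvectors and amplitudes of $H$ changes it by at most $C\delta e^{-\gamma t/2}$. By (10), this costs $C\delta$. It remains to compare two kernels that differ only in their frequency vectors $\omega$ and $\omega'$.

Stable scaling gives $\Phi(yA)=y^\alpha\Phi(A)$ for $y>0$. Also,
$$
\gamma\int_0^\infty e^{-\alpha\gamma t/2}\cos(2zt)\,dt=\frac2\alpha\,\chi(z/\gamma),\qquad\chi(x)=\frac1{1+16x^2/\alpha^2}.\tag{18}
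$$
By Lemmas 8 and 12, the remaining distance is at most
$$
C\sum_{k\ne0}c_k\,\big|\chi(k\cdot\omega/\gamma)-\chi(k\cdot\omega'/\gamma)\big|.
$$
We estimate this sum in two ranges, using $|\chi'(x)|\le C(1+|x|)^{-3}$.

*The range $|k|>1/\gamma$.* Write each difference as an integral of $\chi'$ along the segment from $\omega$ to $\omega'$. This produces a factor of at most $C|k|\delta/\gamma$. Fix $\tilde\omega$ on the segment. Along any coordinate line in $\mathbb Z^d$, the values $k\cdot\tilde\omega/\gamma$ are $c$-separated. So the sum of $|\chi'(k\cdot\tilde\omega/\gamma)|$ over the line is at most $C$.

A box is covered by $CV/K$ lines in its longest direction. It therefore contributes at most
$$
C\,\frac{K^{-\alpha}}V\cdot\frac{K\delta}\gamma\cdot\frac VK=\frac{C\delta K^{-\alpha}}\gamma.
$$
Since $\alpha>1$, the sum over boxes with $K>1/(2\gamma)$ is at most $C\delta$.

*The range $|k|\le1/\gamma$.* Here $\|\omega-\nu\|\le C\gamma^2$ implies $\gamma+|k\cdot\omega|\asymp\gamma+|k\cdot\nu|$. If $d_k>C_2\delta$ with $C_2$ large, then $|k\cdot(\omega-\omega')|\le\frac12(\gamma+|k\cdot\omega|)$. The mean value theorem bounds the difference by $C\delta|k|\gamma^2/(\gamma+|k\cdot\nu|)^3$. If $d_k\le C_2\delta$, we bound the difference by $1$.

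This proves (16). The inequality in (17) follows from $\gamma^2/(\gamma+y)^3\le1/y$, and the equality from Fubini's theorem. ∎

**Lemma 14.** *There are $c,C>0$ such that $\Omega_H(\delta)\ge c\,c_k$ whenever $d_k\le c$ and $\delta>Cd_k$.*

*Proof.* Let $p_j(y)$ be the probability that a rate-one simple random walk on $\mathbb Z$, started at $0$, is at $j$ at time $y$. Then $e^{-2y\sin^2x}=\sum_jp_j(y)e^{2ijx}$. The local limit theorem gives
$$
p_j(y)\ge c/\max(1,|j|)\qquad\text{for }j^2\le y\le2j^2.
$$
We use the representation $y^{\alpha/2}=c'_\alpha\int_0^\infty(1-e^{-ry})r^{-1-\alpha/2}dr$, as in the construction of the fractional discrete Laplacian (Ciaurri et al., 2018). For $A\in[0,\infty)^d$, it yields
$$
\Big(\sum_iA_i\sin^2x_i\Big)^{\alpha/2}=\sum_{l\ne0}\Gamma_l(A)\big(1-\cos(2l\cdot x)\big),\qquad
\Gamma_l(A)=c'_\alpha\int_0^\infty\prod_ip_{l_i}\Big(\frac{rA_i}2\Big)\frac{dr}{r^{1+\alpha/2}}.
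$$
All the $\Gamma_l(A)$ are nonnegative. Their sum is the mean of the left-hand side, so it is finite and continuous in $A$.

Let $\tilde H\in\mathcal H$ have the eigenvectors of $H$ and eigenvalues $\tilde\nu_i^2$. Under $\mu_{\tilde H}$, the variable $\langle u,\theta\rangle$ is symmetric stable, so
$$
\mu_{\tilde H}(|\langle u,\cdot\rangle|)=C_\alpha\Big(\int\|g_t(\tilde H)u\|^\alpha dm\Big)^{1/\alpha}.
$$
Put $A_i=u_i^2/\tilde\nu_i^2$, with coordinates taken in the eigenbasis. Replacing the amplitudes by their limits $1/\tilde\nu_i$ changes the integral by $o(1)$ as $\gamma\to0$. The frequencies are $\tilde\nu+O(\gamma^2)$. By (18) and dominated convergence,
$$
\lim_{\gamma\to0}\mu_{\tilde H}(|\langle u,\cdot\rangle|)=C_\alpha\Big(\frac2\alpha\sum_{l\cdot\tilde\nu\ne0}\Gamma_l(A)\Big)^{1/\alpha}.\tag{19}
$$

Choose $i$ with $|k_i|=|k|$, and move $\nu_i$ by $\pm d_k$ to obtain $\nu'$ with $k\cdot\nu'=0$. The corresponding matrix lies within $Cd_k$ of $H$. For $d_k$ small, it lies in the interior of $\mathcal H$.

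Take $u_j=\nu'_jk_j/|k|$, so that $\|u\|\le C$ and $A_j=k_j^2/|k|^2$ at $\nu'$. Restricting the integral that defines $\Gamma_k$ to $r\in[2|k|^2,4|k|^2]$ gives $\Gamma_k(A)\ge c\,c_k$.

At $\nu'$, the sum in (19) omits the term $\Gamma_k(A)$. Along non-resonant $\nu''\to\nu'$, it converges to the full sum. These sums are bounded uniformly in $k$. So the limits (19) at $\nu'$ and $\nu''$ differ by at least $c\,c_k$ once $\nu''$ is close enough to $\nu'$. Both matrices can be taken within $\delta$ of $H$, and the triangle inequality gives $2\|u\|\,\Omega_H(\delta)\ge c\,c_k$. ∎
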